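\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\newtheorem{examp}{Example}

\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb R_{\ge 0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}

\title{Non-Monotone Submodular Maximization over $p$-Systems\\ Is Strictly Harder than Monotone in the Oracle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm maximizes a monotone submodular function over a $p$-system with ratio $1/(p+1)$. We show that monotonicity is necessary for this ratio, whatever the algorithm. For every fixed integer $p\ge2$, ratio $1/(p+1)$ for non-negative submodular functions requires exponentially many value and independence queries. The gap does not close as $p$ grows: with subexponentially many queries, the best ratio is at most $1/(p+4-2\sqrt2-O(1/p))\approx 1/(p+1.17)$, even if the objective is known in advance. For the smaller class of $p$-extendible systems we rule out every constant ratio above $1/(p+1)$; the previous bound was $1-e^{-1/p}\approx1/(p+1/2)$. Finally, if a fractional solution is accepted, we give a polynomial-time algorithm with ratio $e^{-1/p}/p-\eps$ against the best independent set. The optimal ratio of this fractional problem is therefore $1/(p+1+O(1/p))$ on both classes.
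\end{abstract}

\section{Introduction}

Submodular\footnote{A function $f:2^U\to\reals$ is \emph{submodular} if the marginal value $f(S\cup\{u\})-f(S)$ is non-increasing in $S\subseteq U\setminus\{u\}$ for each $u$. It is \emph{monotone} if all marginal values are non-negative.} functions model diminishing returns. Many of them, such as cut functions and measures of diversity, are not monotone. We study the problem that \citet{Kuhnle2019} calls \texttt{MAXI}: for a submodular function $f:2^U\to\reals$ and an independence system\footnote{An \emph{independence system} is a nonempty family of subsets of $U$ that is closed under taking subsets.} $\I$, find a set attaining
\[
\OPT=\max_{S\in\I}f(S).
\]
Kuhnle showed that \texttt{MAXI} is very hard to approximate even if all bases have the same size, and concluded that tractability depends on some form of exchange between independent sets. The two standard forms lead to $p$-systems and to the more restrictive $p$-extendible systems.

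On both classes the greedy algorithm has ratio $1/(p+1)$ if $f$ is monotone. For non-monotone $f$, a series of algorithms has approached this ratio without reaching it. For $p\ge2$, all published lower bounds that we know for these classes use monotone objectives. They leave open whether non-monotonicity has any cost at all. We prove that it does on $p$-systems.

\paragraph{Contributions}
Throughout, $p$ is a fixed positive integer. Our lower bounds are unconditional. They apply to randomized algorithms that make subexponentially many value and independence queries.
\begin{itemize}
\item On $p$-systems with $p\ge2$, the best ratio for non-monotone functions is strictly less than $1/(p+1)$ (Corollary~\ref{cor:sep}). Hence the non-monotone problem is strictly harder than the monotone one. As $p\to\infty$, the best ratio is at most $1/(p+4-2\sqrt2-O(1/p))$ (Theorem~\ref{thm:sys}). In that theorem the objective is a fixed sum of functions of constantly many elements, and only the constraint is hidden.

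\item On $p$-extendible systems, the best ratio is at most $1/(p+1)$ (Theorem~\ref{thm:ext}). For $p\ge2$ this improves the bound $1-e^{-1/p}$ of \citet{FHK2017}.

\item Suppose that the algorithm may return a point in the convex hull of $\I$, valued by the multilinear extension of $f$ and compared with $\OPT$. Then ratio $e^{-1/p}/p-\eps$ is attainable in polynomial time on every $p$-system, and the bound $1/(p+1)$ still applies (Corollary~\ref{cor:frac}). The reciprocals of $e^{-1/p}/p$ and $1/(p+1)$ differ by at most $1/p$.
\end{itemize}
We do not determine the optimal ratio of \texttt{MAXI} itself on either class. For $p$-extendible systems, Theorem~\ref{thm:ext} and the algorithm of \citet{FHK2017} place its reciprocal between $p+1$ and $p+2+1/p$.

\paragraph{Related work}
On $p$-systems the greedy algorithm has ratio $1/p$ for linear functions \citep{Jenkyns1976} and $1/(p+1)$ for monotone submodular functions \citep{Fisher1978,Calinescu2011}. \citet{BV2014} ruled out ratios above $1/p$ on $p$-systems. \citet{FHK2017} ruled out ratios above $1-e^{-1/p}$ for monotone functions on $p$-extendible systems. Much better ratios are possible for intersections of $p$ matroids \citep{FW2026,ST2026}.

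For non-monotone functions, \citet{Gupta2010} obtained about $1/(3p)$, and \citet{Mirza2016} about $1/(2p)$. \citet{FHK2017} reached $1/(p+O(\sqrt p))$ on $p$-systems and, with randomization, $1/(p+2+1/p)$ on $p$-extendible systems. \citet{Kuhnle2019} gave a deterministic, nearly linear-time algorithm with ratio about $1/(2p+4)$ on $p$-extendible systems. \citet{FHK2020} later came arbitrarily close to $1/(p+2+1/p)$ with a deterministic, nearly linear-time algorithm.

For matroids ($p=1$) a separation is known. Using the symmetry gap method of \citet{Vondrak2013}, \citet{OV2011} ruled out ratio $0.478$, and \citet{FK2026} lowered this to $8/17$. Section~\ref{sec:ext} and the appendix use that method, with objectives adapted from these three papers. The constraint in Section~\ref{sec:ext} is essentially that of \citet{FHK2017}. The construction for Theorem~\ref{thm:sys} does not use the symmetry gap.

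\paragraph{Organization}
Section~\ref{sec:prelim} contains definitions and two standard tools. Section~\ref{sec:sys} proves the lower bounds for $p$-systems, and Section~\ref{sec:ext} the lower bound for $p$-extendible systems. Section~\ref{sec:alg} treats the fractional problem.

\section{Preliminaries}\label{sec:prelim}

Let $n=|U|$. We write $A+u$ for $A\cup\{u\}$, and $w(A)$ for $\sum_{u\in A}w_u$. A query at $S\subseteq U$ returns $f(S)$ and tells whether $S\in\I$. The multilinear extension $F(x)$ of $f$ is the expected value of $f$ on a set that contains each $u$ independently with probability $x_u$. We use the inequality of \citet{Hoeffding1963} for independent bounded variables and for sampling without replacement.

\begin{deff}[$p$-System]
An independence system is a $p$-system if, for every $Y\subseteq U$, the sizes of any two maximal independent subsets of $Y$ differ by a factor of at most $p$.
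\end{deff}

This is the usual definition; \citet{Kuhnle2019} imposes the condition for $Y=U$ only. Say that $A$ \emph{blocks} $B$ if $A+u\notin\I$ for all $u\in B\setminus A$. To prove that $\I$ is a $p$-system, it suffices to show that $|B|\le p|A|$ whenever $A,B\in\I$ and $A$ blocks $B$.

\begin{deff}[$p$-Extendible System]
An independence system is $p$-extendible if, whenever $A\subseteq B\in\I$ and $A+u\in\I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)+u\in\I$.
\end{deff}

Every $p$-extendible system is a $p$-system \citep{Calinescu2011}.

\begin{deff}[Barrier]
A number $\alpha$ is a barrier for a class of instances if, for each $\eps>0$, there are $c>0$ and infinitely many $n$ with the following property. Every randomized algorithm that makes at most $e^{cn}$ queries has expected value at most $(\alpha+\eps)\OPT$ on some instance in the class with $n$ elements and $\OPT>0$.
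\end{deff}

Each barrier is proved by making a random instance look like a fixed \emph{reference pair} $(f_0,\I_0)$, which need not belong to the class.

\begin{lemma}\label{lem:hide}
Let $(f,\I)$ be a random instance that always has $\OPT\ge V>0$. Suppose that each fixed query is answered as in $(f_0,\I_0)$ with probability at least $1-\gamma$. Then any algorithm that makes at most $q$ queries has, on some instance in the support, expected ratio at most
$\max_{S\in\I_0}f_0(S)/V+(q+1)\gamma$.
\end{lemma}
\begin{proof}
Fix the random bits and count the output as one more query. When run on $(f_0,\I_0)$ for at most $q+1$ queries, the algorithm asks a fixed sequence of sets. With probability at least $1-(q+1)\gamma$, the instance $(f,\I)$ gives the same answers to all of them. In that case the two runs coincide, so the output $S$ lies in $\I_0$ and has $f(S)=f_0(S)$. Otherwise the ratio is at most $1$. Now average over the random bits.
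\end{proof}

\begin{lemma}[{\citealp[Section 3]{Vondrak2013}}]\label{lem:sym}
Let $g:2^X\to\reals$ be submodular and invariant under a group of permutations of $X$. Let $G$ be its multilinear extension, and let $\bar\xi$ denote the average of $\xi\in[0,1]^X$ over the group. For every $\delta>0$ there are $\tau>0$ and $\hat G:[0,1]^X\to\reals$ such that
\begin{itemize}
\item[(i)] $|\hat G(\xi)-G(\xi)|\le\delta$ for all $\xi$;
\item[(ii)] $\hat G(\xi)=\hat G(\bar\xi)$ whenever $\|\xi-\bar\xi\|_\infty\le\tau$;
\item[(iii)] for any disjoint nonempty blocks $(B_e)_{e\in X}$ of equal size, the function $S\mapsto\hat G(\xi(S))$ is submodular, where $\xi_e(S)=|S\cap B_e|/|B_e|$.
\end{itemize}
\end{lemma}

\section{Hardness of Non-Monotone Maximization over $p$-Systems}\label{sec:sys}

In a $p$-system with a hidden independent set $O$, every independent set $A$ can be extended by at least $|O|-p|A|$ different elements of $O$. A hard instance must make these elements useless. It must also prevent the algorithm from making them useful by deleting part of $A$.

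We use two kinds of useless elements. The first are duplicates of elements of $A$. The second are \emph{heads}, which cancel the value of the other elements (\emph{leaves}) in their gadget. A head is worth more than one leaf and less than two, so it is useless only in a gadget that already holds two leaves. One budget in the construction forces good solutions to have many such gadgets. A second budget then stops these solutions early.

Fix $p\ge2$, $\nu\in(0,1)$ and $\delta\in(0,1)$. The number $M$ of gadgets is large in terms of these constants. Put
\[
\rho=1-\nu,\quad z=\nu p+\rho,\quad W=1+\nu\,\frac{p-1}{p+1},\quad T=\Big\lceil\frac{12p^2}{\delta}\Big\rceil,\quad K=(z+2\delta)M,\quad K'=(z+\delta)M.
\]

\begin{deff}[Objective and Hidden Set]
The ground set is the disjoint union of gadgets $U_1,\dots,U_M$. Gadget $U_i$ consists of a head $h_i$ and $p$ \emph{classes} of $T$ leaves each. Write $S_i=S\cap U_i$. For $X\subseteq U_i$, let $r(X)$ be the number of classes that $X$ meets. Define
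\[
f(S)=\sum_{i=1}^M\varphi(S_i),\qquad
\varphi(X)=\begin{cases}W&\text{if $X$ contains the head,}\\ r(X)&\text{otherwise.}\end{cases}
\]
Independently, each gadget is \emph{open} with probability $\nu$ and \emph{closed} otherwise. In an open gadget, $O_i$ consists of one independent, uniformly random leaf from each class. In a closed gadget, $O_i=\{h_i\}$. Let $O=\bigcup_iO_i$.
\end{deff}

The function $f$ is non-negative and does not depend on $O$. The marginal value of the head is $W-r(X)$. That of a leaf is $1$ until $X$ contains the head or meets the class of the leaf, and is $0$ afterwards. Both are non-increasing in $X$, so $f$ is submodular.

Each subset $X$ of a gadget has one of four \emph{types}, and the type determines the following costs.
\begin{center}
\begin{tabular}{clcccccc}
\toprule
type & description & $a_1$ & $b_1$ & $\nu a_1+\rho b_1$ & $a_2$ & $b_2$ & $\nu a_2+\rho b_2$\\
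\midrule
0 & $X=\emptyset$ & $0$ & $0$ & $0$ & $0$ & $0$ & $0$\\
1 & no head, $r(X)=1$ & $2p$ & $p$ & $p(1+\nu)$ & $p+1$ & $p$ & $p+\nu$\\
2 & head, $r(X)\le1$ & $2p$ & $p$ & $p(1+\nu)$ & $2p$ & $p$ & $p(1+\nu)$\\
3 & $r(X)\ge2$ & $2p$ & $p$ & $p(1+\nu)$ & $2p+2$ & $2p+1$ & $2p+2\nu+\rho$\\
\bottomrule
\end{tabular}
\end{center}
The type and all costs are non-decreasing in $X$, and each cost is at most $3p$. For $j\in\{1,2\}$, define the \emph{public} and \emph{private} costs
\[
c_j(S)=\sum_{i=1}^M\big(\nu a_j(S_i)+\rho b_j(S_i)\big),\qquad
\hat c_j(S)=\sum_{i\text{ open}}a_j(S_i\setminus O)+\sum_{i\text{ closed}}b_j(S_i).
\]
A set of type 3 has at least two elements. The table therefore gives
\begin{equation}\label{eq:size}
c_j(S)\le\theta p|S|,\qquad\text{where }\theta=\max\{1+\nu,\,3/2\}<2.
\end{equation}
Gadget $i$ is \emph{crowded} in $S$ if $r(S_i)\ge3$.

\begin{deff}[The System $\I_O$]
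A set $S$ belongs to $\I_O$ if $S\subseteq O$, or if it obeys all of the following rules.
\begin{itemize}
\item[(R0)] $p|S|\le K$.
\item[(R1)] $c_1(S)\le K$ or $\hat c_1(S)\le K'$.
\item[(R2)] $c_2(S)\le K$ or $\hat c_2(S)\le K'$.
\item[(R3)] $S$ has at most two leaves in each class. In addition, either at most $\delta M$ gadgets are crowded in $S$, or all leaves of $S$ in crowded gadgets belong to $O$.
\end{itemize}
The reference family $\I_0\subseteq\I_O$ consists of the sets that obey all four rules, using the first alternative in each of (R1)--(R3). It does not depend on $O$.
\end{deff}

\begin{examp}
Let $p$ be large. Consider a set with one leaf in each of $x$ gadgets, and with two leaves from different classes in each of $y$ further gadgets. Its value is $x+2y$, which $c_2$ limits to about $K/p$. The cost $c_1$ limits $x+y$ to $K/(p(1+\nu))$. To reach value about $K/p$, the set therefore needs $y$ to be at least about $\nu/(1+\nu)$ times its size. In these $y$ gadgets the head has no cost and negative marginal value, and it lies in $O$ with probability $\rho$. This is the source of the term $\rho\nu/(1+\nu)$ in the proof of Theorem~\ref{thm:sys}.
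\end{examp}

\begin{lemma}\label{lem:psys}
If $|O|\le K'-3p$, then $\I_O$ is a $p$-system.
\end{lemma}
\begin{proof}
Each rule is preserved by taking subsets, so $\I_O$ is an independence system. Subsets of $O$ obey (R3), so every independent set does. Let $A,B\in\I_O$ be such that $A$ blocks $B$. Call one of (R0)--(R2) \emph{tight} if $A+u$ violates it for some $u\in U$.

\textbf{No rule is tight.} Then $A+u$ violates (R3) for each $u\in B\setminus A$. Adding a head preserves (R3). So does adding a leaf to a gadget in which $A$ has at most one leaf. Hence $B\setminus A$ consists of leaves of gadgets in which $A$ has at least two leaves. By (R3), $B$ has at most $2p$ leaves in each such gadget. All other elements of $B$ lie in $A$. Thus $|B|\le p|A|$.

\textbf{Some rule is tight.} By \eqref{eq:size}, $\theta p(|A|+1)>K$. As $\theta<2$ and $M$ is large, $|A|\ge K/(2p)$. If $B\not\subseteq O$, then $B$ obeys (R0), and $|B|\le K/p\le2|A|\le p|A|$. So let $B\subseteq O$. If $A\subseteq O$ too, then $B\subseteq A$, since $A$ blocks $B$. If (R0) is tight, then $p|A|>K-p\ge|O|\ge|B|$.

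In the remaining case, $A$ obeys all four rules and (R0) is not tight. Let $j\in\{1,2\}$ be the largest index of a tight rule. One element changes $\hat c_j$ by at most $3p$, so $\hat c_j(A)>K'-3p\ge|O|$. Let $t_i$ be the contribution of gadget $i$ to $\hat c_j(A)$. Let $n_i$ be the number of $o\in O_i\setminus A$ with $A+o\in\I_O$. We claim that
\begin{equation}\label{eq:local}
t_i\le p|A_i|+n_i\qquad\text{for every }i.
\end{equation}
None of the elements counted by $n_i$ lies in $B$. The claim thus gives
\[
|B|\le|O|-\sum_in_i\le\hat c_j(A)-\sum_in_i\le p|A|,
\]
as required.

Suppose that $j=1$. Then $t_i>p|A_i|$ only if the gadget is open and $A_i$ is a single element outside $O$. In that case $t_i=2p$. Adding any one of the $p$ elements of $O_i$ leaves $c_1$ and $\hat c_1$ unchanged and preserves (R3). It also preserves (R0) and (R2), which are not tight. So $n_i=p$, and \eqref{eq:local} holds.

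Suppose that $j=2$. Since $t_i\le3p$, only $|A_i|\le2$ needs attention. The cases with $t_i>p|A_i|$ are the following.
\begin{center}
\begin{tabular}{llcl}
\toprule
gadget & $A_i$ & $t_i-p|A_i|$ & elements of $O_i\setminus A$\\
\midrule
open & one leaf outside $O$ & $1$ & the one in its class\\
open & the head & $p$ & all $p$\\
open & two leaves outside $O$, in different classes & $2$ & the two in their classes\\
closed & two leaves in different classes & $1$ & the head\\
\bottomrule
\end{tabular}
\end{center}
Add to $A$ any one element from the last column. Neither the type of $A_i$ nor the set $A_i\setminus O$ changes, so $c_1,c_2,\hat c_1,\hat c_2$ are all unchanged. No class gets a third leaf and the gadget is still not crowded, so (R3) holds. Rule (R0) holds because it is not tight. Hence each listed element is counted by $n_i$, which proves \eqref{eq:local}.
\end{proof}

Next, we show that a fixed query is very unlikely to distinguish $\I_O$ from $\I_0$.

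\begin{lemma}\label{lem:indist}
Uniformly over all $S\notin\I_0$, we have $\Pr[S\in\I_O]\le e^{-\Omega(M)}$.
\end{lemma}
\begin{proof}
We may assume that $S$ has at most two leaves per class, since otherwise it is never independent. Then $|S_i|\le2p+1$ for all $i$. As $S\notin\I_0$, either more than $\delta M$ gadgets are crowded, or $2p|S|>K\ge M$ by \eqref{eq:size}. In both cases $S$ meets $\Omega(M)$ gadgets. Each of them satisfies $S_i\subseteq O_i$ with probability at most $\max\{\nu,\rho\}$, independently. So $\Pr[S\subseteq O]\le e^{-\Omega(M)}$.

It remains to bound the probability that $S$ obeys the four rules. This probability is zero if $p|S|>K$. If more than $\delta M$ gadgets are crowded, then (R3) requires all of them to be open, which has probability at most $\nu^{\delta M}$. Otherwise $c_j(S)>K$ for some $j$. Given that gadget $i$ is open, $S_i$ meets $O$ with probability at most $2p/T$. Therefore
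\[
\mathbb E\,\hat c_j(S)\ge c_j(S)-M\cdot3p\cdot\frac{2p}{T}>K'+\frac{\delta M}{2}.
\]
The variable $\hat c_j(S)$ is a sum of $M$ independent terms in $[0,3p]$. By Hoeffding's inequality, it is at most $K'$ with probability $e^{-\Omega(M)}$.
\end{proof}

\begin{lemma}\label{lem:value}
Every $S\in\I_0$ satisfies
$\displaystyle f(S)\le\frac{K}{p+1}\Big(1+\frac{\rho}{p(1+\nu)}\Big)+p\delta M$.
\end{lemma}
\begin{proof}
Consider the quantity
\[
\frac1{p+1}\Big(c_2(S)+\frac{\rho}{p(1+\nu)}\,c_1(S)\Big).
\]
Gadgets of types $0,1,2,3$ contribute $0,1,W,2$ to it, respectively. Since $W\le2$, each gadget that is not crowded contributes at least $\varphi(S_i)$. There are at most $\delta M$ crowded gadgets, and each has value at most $p$. The lemma follows from $c_1(S),c_2(S)\le K$.
\end{proof}

\begin{theorem}\label{thm:sys}
Let $p\ge2$ be an integer, let $\nu\in(0,1)$ and $\rho=1-\nu$, and put
\[
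\kappa(p,\nu)=(p+1)\cdot\frac{1+\dfrac{\rho\nu(p-1)}{(p+1)(\nu p+\rho)}}{1+\dfrac{\rho}{p(1+\nu)}}.
\]
Then $1/\kappa(p,\nu)$ is a barrier for non-negative submodular functions over $p$-systems, even if $f$ is known to the algorithm. As $p\to\infty$, $\kappa(p,\sqrt2-1)\ge p+4-2\sqrt2-O(1/p)$.
\end{theorem}
\begin{proof}
We have $\mathbb E|O|=zM$ and $\mathbb Ef(O)=(\nu p+\rho W)M$. For large $M$, the event
\[
|O|\le K'-3p\quad\text{and}\quad f(O)\ge(\nu p+\rho W-\delta)M
\]
has probability at least $1/2$. Condition on it. Then $\I_O$ is a $p$-system by Lemma~\ref{lem:psys}, and the probability in Lemma~\ref{lem:indist} at most doubles. Apply Lemma~\ref{lem:hide} with the reference pair $(f,\I_0)$, and note that $n=\Theta(M)$. By Lemma~\ref{lem:value}, for a small enough $c>0$, an algorithm with $e^{cn}$ queries has ratio at most
\[
\frac{\frac{z+2\delta}{p+1}\big(1+\frac{\rho}{p(1+\nu)}\big)+p\delta}{\nu p+\rho W-\delta}+o(1).
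\]
Since $\nu p+\rho W=z+\rho\nu(p-1)/(p+1)$, the fraction tends to $1/\kappa(p,\nu)$ as $\delta\to0$. For fixed $\nu$,
\[
\kappa(p,\nu)=p+1+\rho-\frac{\rho}{1+\nu}+O(1/p)=p+1+\frac{\rho\nu}{1+\nu}+O(1/p).
\]
At $\nu=\sqrt2-1$ we have $\rho\nu/(1+\nu)=3-2\sqrt2$.
\end{proof}

For small $p$, a construction that also hides the objective does better. Its proof is in Appendix~\ref{apx}.

\begin{proposition}\label{prop:small}
For every integer $p\ge2$, the number $1/(p+1+\frac1{4p})$ is a barrier for non-negative submodular functions over $p$-systems.
\end{proposition}

Together with the greedy guarantee, this gives the separation.

\begin{corollary}\label{cor:sep}
Let $p\ge2$ be an integer. On $p$-systems, ratio $1/(p+1)$ is attainable with $O(n^2)$ queries for non-negative monotone submodular functions. Without monotonicity, it requires $e^{\Omega(n)}$ queries for infinitely many $n$.
\end{corollary}

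\section{Hardness over $p$-Extendible Systems}\label{sec:ext}

For $p$-extendible systems we use a simple budget on the leaves and hide the structure in the objective. Heads are unconstrained and are worth $1/p$ in total. An algorithm can collect leaves worth about $1/p$, but any fraction of the heads destroys the same fraction of that value. The hidden optimum has leaves worth $1$ and almost all of the heads.

\begin{deff}[The Instance]
Fix an integer $m\ge6$ and $\delta\in(0,1/2)$. On $X=\{h_1,\dots,h_m,\ell_1,\dots,\ell_m\}$, let
\[
g(Y)=|\{j:\ell_j\in Y,\ h_j\notin Y\}|+\frac{|\{j:h_j\in Y\}|}{pm}.
\]
This is a directed cut function plus a non-negative linear function, and it is invariant under permutations of the indices. Let $\hat G$ be given by Lemma~\ref{lem:sym}.

Let $N$ be a large multiple of $pm$. Let $U$ consist of a set $H$ of $mN$ heads and a set $L$ of $mN$ leaves. Partition them uniformly at random into blocks $H_1,\dots,H_m$ and $L_1,\dots,L_m$ of size $N$, one for each element of $X$. Put $f(S)=\hat G(\xi(S))$. With $s=3N/m$ and $k=N/p+s$, a set $S$ is independent if
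\[
\psi(S):=|S\cap L|-(1-1/p)\max\{0,\,|S\cap L_1|-s\}\le k.
\]
\end{deff}

\begin{lemma}\label{lem:ext}
The system is $p$-extendible, and $\OPT\ge1+(1-1/m)/p-\delta$.
\end{lemma}
\begin{proof}
Heads do not affect $\psi$, and each additional leaf raises it by an amount in $[1/p,1]$. So the family is closed under subsets. Let $A\subseteq B\in\I$ and $A+u\in\I$, where $u\notin B$. If $B\setminus A$ contains $p$ leaves, remove them. This lowers $\psi$ by at least $1$ and makes room for $u$. Otherwise remove all leaves of $B\setminus A$. After $u$ is added, the set has the same leaves as $A+u$, so it is independent.

The set $L_1\cup H_2\cup\dots\cup H_m$ has $\psi=s+(N-s)/p\le k$. By Lemma~\ref{lem:sym}(i), it has at least the stated value.
\end{proof}

\begin{theorem}\label{thm:ext}
For every integer $p\ge1$, the number $1/(p+1)$ is a barrier for non-negative submodular functions over $p$-extendible systems.
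\end{theorem}
\begin{proof}
Let $f_0(S)=\hat G(\bar\xi(S))$ and $\I_0=\{S:|S\cap L|\le k\}$. Neither depends on the random partitions, and $\I_0\subseteq\I$.

Fix $S$. Each coordinate of $\xi(S)$ is an average over a random block of size $N$, and its mean is the same coordinate of $\bar\xi(S)$. By Hoeffding's inequality and Lemma~\ref{lem:sym}(ii), $f(S)=f_0(S)$ except with probability $e^{-\Omega(N)}$. If $S\notin\I_0$, fix $k+1\le2N$ of its leaves. They are independent only if more than $3N/m$ of them lie in $L_1$. The expected number is at most $2N/m$, so this also has probability $e^{-\Omega(N)}$.

Put $y=|S\cap L|/N$ and $a=|S\cap H|/|H|$. Then
\begin{equation}\label{eq:ref}
f_0(S)\le G(\bar\xi(S))+\delta=(1-a)y+a/p+\delta.
\end{equation}
For $S\in\I_0$, this is at most $k/N+\delta$. By Lemmas~\ref{lem:hide} and~\ref{lem:ext}, for a small enough $c>0$, an algorithm with $e^{cn}$ queries has ratio at most
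\[
\frac{1/p+3/m+\delta}{1+(1-1/m)/p-\delta}+o(1).
\]
The fraction tends to $1/(p+1)$ as $m\to\infty$ and $\delta\to0$.
\end{proof}

\section{The CappedGreedy Algorithm}\label{sec:alg}

In this section we show that Theorem~\ref{thm:ext} is nearly tight if the solution need not be rounded.

\begin{deff}[\texttt{FRAC-MAXI}]
Given $f$ and $\I$, return an explicit convex combination of indicator vectors of independent sets, and a vector $x\ge0$ that it dominates. Each listed set counts as a query. The ratio of the solution is $F(x)/\OPT$.
\end{deff}

We run the measured continuous greedy algorithm of \citet{FNS2011}. An ordinary greedy solution would give a direction with a $1/p$ fraction of the optimal weight. CappedGreedy (Alg.~\ref{alg:cap}) obtains nearly the same weight with all coordinates at most $1/p$. It combines the Lagrangian idea of \citet{CV2002} with the gradient updates of \citet{Zinkevich2003}.

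\begin{algorithm}[t]
\caption{\texttt{CAPPED}$(w,\I,\eta)$: The CappedGreedy Algorithm}\label{alg:cap}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $w\in[-1,1]^U$, a $p$-system $\I$, $\eta\in(0,1]$
\STATE {\bfseries Output:} a point $v$ in the convex hull of $\I$
\STATE $\lambda^1\gets0$, $J\gets\lceil2/\eta^2\rceil$
\FOR{$j=1,\dots,J$}
\STATE $S_j\gets$ the greedy independent set for the weights $w-\lambda^j$, among elements of positive weight
\STATE $d^j\gets\one_{S_j}-\frac1p\one_U$
\STATE $\lambda^{j+1}\gets\max\{0,\lambda^j+\eta d^j\}$, coordinatewise
\ENDFOR
\STATE \textbf{return} $v\gets\frac1{(1+p\eta)J}\sum_j\one_{S_j}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cap}
The output satisfies $v_u\le1/p$ for all $u$, and $w\cdot v\ge w(O)/p-2p\eta n$ for all $O\in\I$.
\end{lemma}
\begin{proof}
Let $\bar v=\frac1J\sum_j\one_{S_j}$. A price $\lambda_u$ rises only when it is below $w_u\le1$, so it never exceeds $2$. Hence $\eta\sum_jd^j_u\le\lambda_u^{J+1}\le2$. This gives $\bar v_u\le1/p+\eta$, and so $v_u\le1/p$.

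The greedy algorithm has ratio $1/p$ for linear functions on a $p$-system \citep{Jenkyns1976}. Thus $(w-\lambda^j)(S_j)\ge(w(O)-\lambda^j(U))/p$, that is, $w(S_j)\ge w(O)/p+\lambda^j\cdot d^j$. Summing the inequalities
\[
\|\lambda^{j+1}\|_2^2\le\|\lambda^j\|_2^2+2\eta\,\lambda^j\cdot d^j+\eta^2n
\]
gives $\sum_j\lambda^j\cdot d^j\ge-\eta nJ/2$. Therefore $w\cdot\bar v\ge w(O)/p-\eta n/2$. Scaling $\bar v$ to $v$ loses at most $p\eta n$.
\end{proof}

\begin{theorem}\label{thm:frac}
For every $\eps\in(0,1)$, there is a randomized algorithm for \textup{\texttt{FRAC-MAXI}} with non-negative submodular $f$ on $p$-systems that has expected ratio $e^{-1/p}/p-\eps$ and runs in time polynomial in $n$ and $1/\eps$.
\end{theorem}
\begin{proof}
Delete the elements that are not independent as singletons. Let $\mu\le\OPT$ be the largest value of a set of size at most one. By submodularity, $0\le f\le n\mu$, so we may assume $\mu>0$. The first and second partial derivatives of $F$ are at most $n\mu$ and $2n\mu$ in absolute value.

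Let $R=\lceil3n^3/\eps\rceil$, $\eta=\eps/(12pn^2)$ and $x^0=0$. For $t=0,\dots,R-1$, estimate each $w_u=(1-x^t_u)\,\partial_uF(x^t)$ to within $\eps\mu/(6n)$. With polynomially many samples, all estimates succeed with probability at least $1-\eps$; assume that they do. Run Alg.~\ref{alg:cap} on the estimates divided by $2n\mu$ to obtain $v^t$, and set
\[
x^{t+1}_u=x^t_u+v^t_u(1-x^t_u)/R.
\]
Return $x^R$, which is dominated by the average of the vectors $v^t$.

Let $O$ be optimal and let $\beta=1/(pR)$. By Lemma~\ref{lem:cap}, $1-x^t_u\ge(1-\beta)^t$. A non-negative submodular function satisfies $F(x\vee\one_O)\ge(1-\|x\|_\infty)f(O)$ \citep{FNS2011}. With submodularity, this gives
\[
w(O)\ge F(x^t\vee\one_O)-F(x^t)\ge(1-\beta)^t\,\OPT-F(x^t).
\]
By Lemma~\ref{lem:cap} and the accuracy of the estimates, $w\cdot v^t\ge w(O)/p-2\eps\mu/3$. Taylor's theorem then yields
\[
F(x^{t+1})\ge F(x^t)+\frac{w\cdot v^t}{R}-\frac{n^3\mu}{R^2}\ge(1-\beta)F(x^t)+\beta(1-\beta)^t\,\OPT-\frac{\eps\mu}{R}.
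\]
By induction, $F(x^R)\ge R\beta(1-\beta)^{R-1}\OPT-\eps\mu\ge(e^{-1/p}/p-\eps)\OPT$. Failed estimates cost at most a further $\eps\,\OPT$ in expectation. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:frac}
On both $p$-systems and $p$-extendible systems, the supremum of the ratios attainable for \textup{\texttt{FRAC-MAXI}} with polynomially many queries lies between $1/(p+1+1/p)$ and $1/(p+1)$.
\end{corollary}
\begin{proof}
The lower end follows from Theorem~\ref{thm:frac}, since $pe^{1/p}\le p+1+1/p$.

For the upper end, use the instance of Section~\ref{sec:ext} and fix the random bits. As in Lemma~\ref{lem:hide}, the run agrees with the run on $(f_0,\I_0)$ with probability $1-o(1)$. That run lists only sets in $\I_0$, so it returns a fixed $x$ with $x(L)\le k$. The functions $f$ and $f_0$ are bounded independently of $N$, and they agree on each fixed set with probability $1-e^{-\Omega(N)}$. The expected value of the output is thus at most $F_0(x)+o(1)$, where $F_0$ is the multilinear extension of $f_0$. For a set sampled from $x$, the quantities $a$ and $y$ in \eqref{eq:ref} are independent, and $\mathbb Ey\le k/N$. Hence $F_0(x)\le k/N+\delta$, and we conclude as in Theorem~\ref{thm:ext}.
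\end{proof}

\appendix
\section{Appendix}\label{apx}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We combine a variant of the objective of \citet{OV2011} with a simpler form of the constraint in Section~\ref{sec:sys}. Fix $\delta\in(0,1/2)$ and let $N$ be large. Put
\[
\sigma=\frac1{p+1/2},\quad\omega=\frac1{2p-1},\quad T=\Big\lceil\frac{8(p+1)}\delta\Big\rceil,\quad K=(1+2\delta)N,\quad K'=(1+\delta)N.
\]
The ground set consists of $4N$ heads and a set $L$ of leaves, which is divided into $2N$ classes of size $T$. Split the heads uniformly at random into halves $H_1,H_2$, and split the classes uniformly at random into halves $C_1,C_2$. Independently, mark one uniformly random leaf in each class. Let $O$ be the set of the $N$ marked leaves in the classes of $C_1$. Let $t(S)$ be the number of classes that $S$ meets.

\textbf{The objective.} On $X=\{h_1,h_2,\ell_1,\ell_2\}$, let
\[
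g(Y)=2\,|\{j:\ell_j\in Y,\ h_j\notin Y\}|+\omega\cdot\one\big[\,|Y\cap\{h_1,h_2\}|=1\,\big].
\]
This is a weighted directed cut function, invariant under exchanging the indices. Take $\hat G$ from Lemma~\ref{lem:sym}. Let $\xi_{h_j}(S)=|S\cap H_j|/(2N)$, and let $\xi_{\ell_j}(S)$ be the number of classes of $C_j$ that $S$ meets, divided by $2N$. Define
\[
f(S)=\hat G(\xi(S))+2\delta\,t(S)/N.
\]
To check submodularity, first regard each class as one element, and pad $C_j$ with $N$ dummy elements to a block of size $2N$. By Lemma~\ref{lem:sym}(iii), the first term is then submodular. Elements of a block are interchangeable. So the marginal value of a class is at least $1/N$ times the joint marginal value of the $N$ dummies in its block. That joint value is at least $-2\delta$, because $G$ is non-decreasing in $\xi_{\ell_j}$. With the second term included, every class has non-negative marginal value. A leaf has the marginal value of its class until the class is met, and $0$ afterwards. Hence $f$ is submodular.

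\textbf{The constraint.} For $S\subseteq L$, let $c(S)=(p+1/2)\,t(S)$. Let $\hat c(S)$ charge $p+1$ for each class of $C_1$ that $S\setminus O$ meets, and $p$ for each class of $C_2$ that $S$ meets. The set $S$ is independent if $S\subseteq O$, or if it obeys both of the rules
\[
\text{(S0)}\ \ p|S|\le K,\qquad\qquad\text{(S1)}\ \ c(S)\le K\ \text{ or }\ \hat c(S)\le K'.
\]
Heads may be added freely. This preserves the $p$-system property, so it suffices to check that property on $L$.

Let $A,B\subseteq L$ be independent, let $A$ block $B$, and take $u\in B\setminus A$; if there is no such $u$, we are done. Since $A+u$ violates a rule, $(p+1/2)(|A|+1)>K$, and so $|A|\ge K/(2p)$. If $B\not\subseteq O$, then $|B|\le K/p\le p|A|$.

Now let $B\subseteq O$. Then $A\not\subseteq O$, so $A$ obeys both rules. If $A+u$ violates (S0), then $p|A|>K-p\ge N\ge|B|$. Otherwise $\hat c(A)=\hat c(A+u)>N$. Let $n_0$ count the classes of $C_1$ in which $A$ has exactly one leaf and that leaf is unmarked. Then $\hat c(A)\le p|A|+n_0$. Adding the marked leaf of such a class changes neither $c$ nor $\hat c$, and it preserves (S0) because adding $u$ does. So these $n_0$ marked leaves are not in $B$, and $|B|\le N-n_0\le p|A|$.

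\textbf{The reference pair.} Let $f_0(S)=\hat G(\bar\xi(S))+2\delta\,t(S)/N$. Let $\I_0$ consist of the sets whose leaves satisfy (S0) and $c\le K$. As in Theorem~\ref{thm:ext}, a fixed $S$ has $f(S)=f_0(S)$ except with probability $e^{-\Omega(N)}$.

Let $S\subseteq L$ lie outside $\I_0$. Then $|S|=\Omega(N)$, so $\Pr[S\subseteq O]\le e^{-\Omega(N)}$. If $S$ obeys (S0), then $c(S)>K$. Fix one leaf of $S$ in each class that it meets. Let $Y_1$ count the fixed leaves in classes of $C_1$, and let $Y_2$ count the fixed leaves that are marked. Then
\[
\hat c(S)\ge p\,t(S)+Y_1-(p+1)Y_2.
\]
The right side has mean at least $c(S)-2N(p+1)/T>K'+\delta N/2$. By Hoeffding's inequality for $Y_1$ and $Y_2$, rule (S1) holds with probability at most $e^{-\Omega(N)}$.

\textbf{The ratio.} The set $O\cup H_2$ is independent and has value at least $1+\omega-\delta$. Let $S\in\I_0$ contain a fraction $a$ of the heads. Then $t(S)/N\le(1+2\delta)\sigma$, and the inequality of arithmetic and geometric means gives
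\[
f_0(S)\le(1-a)(\sigma+2\omega a)+O(\delta)\le\frac{(\sigma+2\omega)^2}{8\omega}+O(\delta).
\]
Finally,
\[
\frac{(\sigma+2\omega)^2}{8\omega(1+\omega)}=\frac{p}{(p+1/2)^2}=\frac1{p+1+\frac1{4p}}.
\]
Lemma~\ref{lem:hide} with a sufficiently small $\delta$ proves the proposition.
\end{proof}

\end{document}
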